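\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\MC}{\mathcal{MC}}
\newcommand{\SR}{\mathcal{SR}}
\newcommand{\TA}{\mathcal{TA}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\DeclareMathOperator\conv{conv}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\sgn{sgn}

\begin{document}

\title{Trigonometric approximation of the Max-Cut polytope is slow to convexify}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The trigonometric approximation is a star-like set of \(n \times n\) matrices whose convex envelope is the Max-Cut
polytope. We measure how far it is from being convex. Let \(\rho(n,k)\) be the ratio of the largest homothetic copy of the
polytope, centered at the identity, that is covered by convex combinations of \(k\) points of the approximation. For
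\(1 \le k \le n/(\log n)^4\) we prove that, up to absolute constant factors,
\[
	\rho(n,k) \asymp \left( \frac{k + \sqrt n}{n \log(e + k/\sqrt n)} \right)^{2/3}.
\]
In particular, \(\sqrt n\) points improve on a single point by at most a constant factor. Any fixed ratio in \((0,1)\) takes
\(n^{1+o(1)}\) points. For all large \(n\), the whole polytope takes exactly \(\lceil n(n-1)/4 \rceil\) points, which is
the bound that follows from star-likeness.
\end{abstract}

Keywords: Max-Cut polytope, Trigonometric Approximation, Carath\'eodory number

MSC 2020: 90C27, 90C22, 52A30, 52A35

\section{Introduction}

Maximizing a quadratic form over \(\{-1,1\}^n\) amounts to maximizing a linear functional over the
\textit{Max-Cut polytope}
\[
	\MC = \conv \{ x x^T ~|~ x \in \{-1,1\}^n \},
\]
for which we refer to \cite{DezaLaurent}. Its usual outer approximation is
\[
	\SR = \{ X \succeq 0 ~|~ \diag X = 1 \}.
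\]
Let \(f(x) = \frac{2}{\pi} \arcsin x\), and let \(\mathbf f(X)\) be the matrix with entries \(f(X_{ij})\). The
\textit{trigonometric approximation} is
\[
	\TA = \{ \mathbf f(X) ~|~ X \in \SR \}.
\]
If \(X\) is the Gram matrix of unit vectors \(z_1, \dots, z_n\) and \(g\) is a standard Gaussian vector, then
\begin{equation}
	\mathbf f(X) = \EE\, x x^T, \qquad x_i = \sgn \langle g, z_i \rangle,
	\label{eqn:rounding}
\end{equation}
see \cite{GW}. Hence \(\TA \subseteq \MC\). As \(\mathbf f\) fixes the vertices, \(\conv \TA = \MC\), which is Nesterov's
reformulation of the problem \cite{Nesterov}.

Ageron \cite{Ageron} proved the conjecture of Hirschfeld \cite{Hirschfeld} that \(\TA\) is star-like: if \(Y \in \TA\) and
\(\lambda \in [0,1]\), then \(\lambda Y + (1-\lambda) I \in \TA\). To see how much of convexity is still missing, let
\(\TA_k\) be the set of convex combinations of at most \(k\) points of \(\TA\), and put
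\[
	\rho(n,k) = \max \{ \lambda \in [0,1] ~|~ \lambda \MC + (1-\lambda) I \subseteq \TA_k \}.
\]
By (\ref{eqn:rounding}), \(\TA_k\) consists of the correlation matrices produced by mixtures of \(k\) hyperplane roundings.
By Ageron's theorem it is star-like, so the inclusion holds precisely for \(\lambda \le \rho(n,k)\).

The earlier comparisons of \(\TA\) with \(\MC\) that we know concern \(k = 1\). The two sets differ for \(n \ge 4\), a fact
which also arises in the study of Kendall's tau \cite{McNeil,Hansen}. The closest work is that of Hansen
\cite[Section 3]{Hansen}. He finds the asymptotic volume of \(\TA\), and shows that along the ray from \(I\) through a
uniformly random point of \(\SR\), the set \(\TA\) covers a fraction \(2/\pi + o(1)\) of \(\SR\) with high probability. In a
typical direction, one point of \(\TA\) thus loses only a constant factor.

In this article, we show that the worst direction is very different. We determine the order of \(\rho(n,k)\) for all
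\(k \le n/(\log n)^4\). It remains \(n^{-1/3}\) for all \(k \le \sqrt n\), and it is \((k/(n \log n))^{2/3}\) when
\(k \asymp n^\alpha\) with \(\alpha \in (\frac12, 1)\) fixed. A single explicit matrix gives the upper bound for every
\(k\). Reaching a fixed ratio in \((0,1)\) takes between \(\Omega(n)\) and \(O(n \log^6 n)\) points. Finally, for large
\(n\), the ratio 1 is first reached at \(k = \lceil n(n-1)/4 \rceil\).

\section{Convex combinations in \(\TA\)}

This section states three lemmas and derives the theorems from them. The lemmas are proved in Sections
\ref{sec:upper}, \ref{sec:lower} and \ref{sec:facet}.

Throughout, \(n \ge 3\), and \(c, C\) denote positive absolute constants whose values may change. We write \(|v|\) for the
Euclidean norm and \(\|Z\|\) for the operator norm. For a symmetric matrix \(Z\), let \([Z]\) be \(Z\) with its diagonal
entries replaced by 1. The map \(Z \mapsto [Z]\) is affine, and \(\lambda Y + (1-\lambda) I = [\lambda Y]\) for
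\(Y \in \SR\).

Element-wise products and powers are written \(A \circ B\) and \(A^{\circ j}\). We use Schur's theorems: \(A \circ B\) is
positive semidefinite if \(A\) and \(B\) are; \(\|A \circ B\| \le \|A\| \|B\|\); and
\(\|A \circ B\| \le \|B\| \max_i A_{ii}\) if \(A \succeq 0\). We also use the expansion
\begin{equation}
	f(x) = \sum_{j \text{ odd}} a_j x^j, \qquad
	a_j = \frac{2}{\pi} \binom{j-1}{(j-1)/2} \frac{2^{1-j}}{j} \ge \frac{1}{4j^2}, \qquad \sum_j a_j = 1.
	\label{eqn:series}
\end{equation}
Set
\[
	L = \log\left(e + \frac{k}{\sqrt n}\right), \qquad
	\psi(n,k) = \left( \frac{k + \sqrt n}{n L} \right)^{2/3}.
\]
Since \(1 < L \le 1 + k/\sqrt n\), we have \(\psi(n,k) \ge n^{-1/3}\).

The first lemma is the example. Let \(y \in \mathbb R^n\) have \(\lfloor n/2 \rfloor\) coordinates equal to 1, as many equal
to \(\frac12\), and one coordinate equal to 0 if \(n\) is odd. Then \([y y^T] \in \MC\), because \([y y^T] = \EE\, x x^T\) for
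independent signs \(x_i\) with means \(y_i\).

\begin{lemma}
\label{lemma:upper}
Let \(k \ge 1\) and \(\lambda \in [0,1]\). If \([\lambda y y^T] \in \TA_k\), then
\[
	\lambda \le C \left( \psi(n,k) + \frac{k}{n} \right).
\]
\end{lemma}

The second lemma is the matching construction. It applies to \(\SR\) as well as to \(\MC\).

\begin{lemma}
\label{lemma:lower}
There is an absolute constant \(\varepsilon > 0\) such that the following holds for every \(W \succeq 0\) whose diagonal
entries are at most \(\delta\).
\begin{enumerate}
\item[(i)] If \(\delta \le \frac14 n^{-1/3}\), then \([W] \in \TA\).
\item[(ii)] If an even integer \(J \ge 4\) and an integer \(1 \le r \le n\) satisfy
\begin{equation}
	J^2 \delta \log n \le \varepsilon, \qquad
	J n \delta^{3/2} \le \varepsilon r, \qquad
	J 2^{-J} \sqrt n\, \delta^{3/2} \le \varepsilon,
	\label{eqn:conditions}
\end{equation}
then \([W] \in \TA_{8r+2}\).
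\end{enumerate}
\end{lemma}

Together they give the main result.

\begin{theorem}
\label{thm:main}
For \(n \ge 3\) and \(1 \le k \le n/(\log n)^4\),
\[
	c\, \psi(n,k) \le \rho(n,k) \le C\, \psi(n,k).
\]
\end{theorem}

\begin{proof}[\textsc{Proof.}]
In this range \(L \le 2 \log n\), so \(k/n \le C \psi(n,k)\) and Lemma \ref{lemma:upper} gives the upper bound.

For the lower bound, we apply Lemma \ref{lemma:lower} to \(W = \delta Y\), where \(Y \in \MC\) and
\(\delta = c_0 \psi(n,k)\) for a small constant \(c_0\). If \(k \le 10 \sqrt n\), then \(\psi(n,k) \le C n^{-1/3}\) and
(i) applies. Otherwise take \(r = \lfloor (k-2)/8 \rfloor \ge k/20\) and \(J = 2 \lceil L \rceil\). Then
\(4 \le J \le 4L\) and \(2^{-J} \le e^{-L} \le \sqrt n/(k + \sqrt n)\). The three left-hand sides in
(\ref{eqn:conditions}) are therefore at most
\[
	C c_0 L^{4/3} (k/n)^{2/3} \log n \le C c_0, \qquad 160\, c_0^{3/2} r, \qquad 4 c_0^{3/2},
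\]
and (ii) applies.
\end{proof}

For larger \(k\) we use the sparsification theorem of Batson, Spielman and Srivastava \cite{BSS}. It states that if
\(Y = \sum_i v_i v_i^T\) is a finite sum with \(v_i \in \mathbb R^n\), and \(0 < \eta < 1\), then there are weights
\(t_i \ge 0\), at most \(C_0 n/\eta^2\) of them nonzero, such that
\((1-\eta) Y \preceq \sum_i t_i v_i v_i^T \preceq Y\). Here \(C_0\) is an absolute constant.

\begin{theorem}
\label{thm:linear}
For all \(n \ge 3\) and \(k \ge 1\),
\[
	\rho(n,k) \ge 1 - C (\log n)^3 \sqrt{n/k}.
\]
For fixed \(\lambda \in (0,1)\), the least \(k\) with \(\rho(n,k) \ge \lambda\) is \(\Omega(n)\) and \(O(n \log^6 n)\).
\end{theorem}

\begin{proof}[\textsc{Proof.}]
Conditions (\ref{eqn:conditions}) hold for \(r = n\), \(J = 2 \lceil \log n \rceil\) and \(\delta = c/(\log n)^3\). Put
\(\eta = \sqrt{(C_0 + 9) n/k}\). We show that \(\rho(n,k) \ge 1 - \eta/\delta\), and may assume \(\eta < 1\).

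Given \(Y \in \MC\), sparsify its decomposition into vertices. This gives \(Y = \tau Z + W\), where \(Z\) is a convex
combination of at most \(C_0 n/\eta^2\) vertices, \(0 < \tau \le 1\) and \(0 \preceq W \preceq \eta Y\). By Lemma
\ref{lemma:lower}, \([\delta W/\eta] \in \TA_{8n+2}\). With \(\mu = (1 + \eta/\delta)^{-1} \ge 1 - \eta/\delta\), the matrix
\[
	[\mu Y] = \mu \tau Z + \frac{\mu \eta}{\delta} [\delta W/\eta] + \mu (1 - \tau) I
\]
is a convex combination of at most \(C_0 n/\eta^2 + 8n + 3 \le k\) points of \(\TA\). The bound \(\Omega(n)\) follows from
Lemma \ref{lemma:upper}.
\end{proof}

The last lemma concerns the boundary of \(\MC\). Put \(N = n(n-1)/2 = \dim \MC\).

\begin{lemma}
\label{lemma:facet}
For all sufficiently large \(n\), there is a facet \(F\) of \(\MC\) such that every point of \(F \cap \TA\) is a convex
combination of at most two vertices of \(F\).
\end{lemma}

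It shows that the bound obtained from star-likeness cannot be lowered even by one.

\begin{theorem}
\label{thm:exact}
For all sufficiently large \(n\), we have \(\TA_k = \MC\) if and only if \(k \ge \lceil n(n-1)/4 \rceil\).
\end{theorem}

\begin{proof}[\textsc{Proof.}]
We first recall why \(\TA\) contains \(t x x^T + (1-t) x' x'^T\) for sign vectors \(x, x'\) and \(t \in [0,1]\). Take unit
vectors \(z, z'\) with \(f(\langle z, z' \rangle) = 2t - 1\). Put \(z_i = x_i z\) if \(x_i = x_i'\), and \(z_i = x_i z'\)
otherwise. Then \(\mathbf f\) maps the Gram matrix of the \(z_i\) to the required matrix.

Every point of \(\MC\) is of the form \([\lambda Z]\), with \(\lambda \in [0,1]\) and \(Z\) in a facet. By Carath\'eodory's
theorem, \(Z\) is a convex combination of \(N\) vertices. Grouping these in pairs gives \(Z \in \TA_{\lceil N/2 \rceil}\), and
Ageron's theorem gives \([\lambda Z] \in \TA_{\lceil N/2 \rceil}\).

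Conversely, if a convex combination of points of \(\TA\) with positive weights lies in \(F\), then so do these points. By Lemma
\ref{lemma:facet}, \(F \cap \TA_k\) is covered by finitely many polytopes of dimension at most \(2k - 1\). As
\(\dim F = N - 1\), the equality \(\TA_k = \MC\) forces \(2k \ge N\).
\end{proof}

Counting cuts on a suitable face is also how Ball \cite{Ball} obtained a quadratic lower bound on the dimension of isometric
embeddings into \(\ell_1\).

\section{Proof of the upper bound}
\label{sec:upper}

We turn to Lemma \ref{lemma:upper}. The leading eigenvector of each component must be close to a multiple of \(y\), and its odd
powers must be almost orthogonal to a fixed vector \(w \perp y\). Testing against a sine of suitable frequency shows that these
requirements conflict.

\begin{proof}[\textsc{Proof.}]
Let \(m = \lfloor n/2 \rfloor\), and let \(P\) and \(Q\) be the sets where \(y_i = 1\) and \(y_i = \frac12\). Let \(w\) equal
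\(1\) on \(P\), \(-2\) on \(Q\) and 0 elsewhere. Then \(w \perp y\), \(|w|^2 = 5m\) and \(|y|^2 = 5m/4\).

Suppose that \([\lambda y y^T] = \sum_{l=1}^k p_l \mathbf f(X_l)\) is a convex combination with \(X_l \in \SR\). Let
\(v_l\) be a leading eigenvector of \(X_l\), scaled so that \(|v_l|^2 = \|X_l\|\). Then \(X_l \succeq v_l v_l^T\), so
\(v_l \in [-1,1]^n\) and \(X_l^{\circ j} \succeq v_l^{\circ j} (v_l^{\circ j})^T\). Since
\(0 \preceq [\lambda y y^T] - \lambda y y^T \preceq I\), we obtain
\begin{equation}
	\sum_l p_l \sum_j a_j \langle z, v_l^{\circ j} \rangle^2 \le |z|^2 \qquad \text{for all } z \perp y.
	\label{eqn:perp}
\end{equation}
Write \(v_l = s_l y + \eta_l\) with \(\eta_l \perp y\), choosing the sign of \(v_l\) so that \(s_l \ge 0\). Note that
\(s_l = \langle v_l, y \rangle/|y|^2 \le 6/5\). Put \(h_l = (\sum_j a_j \langle w, v_l^{\circ j} \rangle^2)^{1/2}\).
Taking \(z = \eta_l\) and \(z = w\) in (\ref{eqn:perp}) gives
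\begin{equation}
	p_l |\eta_l|^2 \le \frac{\pi}{2}, \qquad \sum_l p_l h_l \le \sqrt{5m}.
	\label{eqn:budgets}
\end{equation}
By Schur's inequality \(\|\mathbf f(X_l)\| \le \|X_l\|\), and so
\[
	\lambda |y|^2 \le \sum_l p_l |v_l|^2 \le |y|^2 \sum_l p_l s_l^2 + \frac{\pi k}{2}.
\]
If \(\lambda \le 3k/m\), we are done. Otherwise \(\sum_l p_l s_l^2 \ge \lambda/2\), and hence
\begin{equation}
	\sum_{l \,:\, s_l \ge \sqrt\lambda/2} p_l s_l^2 \ge \frac{\lambda}{4}.
	\label{eqn:mass}
\end{equation}

Fix \(l\) with \(s_l > 0\) and drop this index. Let \(\omega = \min(L, 1/s) \ge 5/6\). By (\ref{eqn:series}) we have
\(|\langle w, v^{\circ j} \rangle| \le 2jh\) for odd \(j\). The power series of the sine then gives
\[
	\Big| \sum_i w_i \sin(\omega v_i) \Big| \le 2 h \omega \cosh \omega.
\]
On the other hand, by Taylor's formula at \(s y\), the sum \(\sum_i w_i \sin(\omega v_i)\) differs by at most
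\(\omega^2 |\eta|^2\) from
\[
	m \Big( \sin \omega s - 2 \sin \frac{\omega s}{2} \Big)
	+ \omega \Big( \cos (\omega s) \sum_{i \in P} \eta_i - 2 \cos \Big(\frac{\omega s}{2}\Big) \sum_{i \in Q} \eta_i \Big).
\]
The relations \(\eta \perp y\) and \(\langle w, \eta \rangle = \langle w, v \rangle\) give
\(\sum_P \eta_i = \frac15 \langle w, v \rangle\) and \(\sum_Q \eta_i = -\frac25 \langle w, v \rangle\). The second term is
thus at most \(2 h \omega\) in absolute value. Moreover \(2 \sin (\theta/2) - \sin \theta \ge \theta^3/10\) for
\(\theta \in [0,1]\). Comparing the two estimates and dividing by \(\omega^2\), we find
\[
	\frac{m}{10}\, s^2 \min(L s, 1) \le |\eta|^2 + 5 e^L h.
\]

Multiply by \(p_l\) and sum over the indices in (\ref{eqn:mass}). With (\ref{eqn:budgets}), this yields
\[
	\frac{m \lambda}{40} \min\Big( \frac{L \sqrt\lambda}{2}, 1 \Big) \le \frac{\pi k}{2} + 5 e^L \sqrt{5m}
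	\le C (k + \sqrt n).
\]
So either \(\lambda \le C \psi(n,k)\) or \(\lambda \le C (k + \sqrt n)/n\). As \(n^{-1/2} \le \psi(n,k)\), the lemma
follows.
\end{proof}

\section{Proof of the lower bound}
\label{sec:lower}

We prove Lemma \ref{lemma:lower} after two auxiliary lemmas. The first identifies errors that one point of \(\TA\) can absorb.
Inverting \(f\) through the series of the sine goes back to Krivine \cite{Krivine}, and Hansen \cite[Section 5.2]{Hansen}
absorbs errors of small Frobenius norm in a similar way.

\begin{lemma}
\label{lemma:absorb}
Let \(Z\) be symmetric. Then \([Z] \in \TA\) in each of the following cases:
\begin{enumerate}
\item[(a)] \(\|Z\| \le \frac14\);
\item[(b)] \(Z \succeq 0\), its diagonal entries are at most \(\delta \le \frac14\), and \(\delta^2 \|Z\| \le \frac14\).
\end{enumerate}
\end{lemma}

\begin{proof}[\textsc{Proof.}]
In both cases \(|Z_{ij}| \le \frac14\) for all \(i, j\). Hence
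\[
	\mathbf f^{-1}([Z]) \succeq \Big(1 - \frac{\pi}{8}\Big) I
	+ \sum_{j \text{ odd}} (-1)^{(j-1)/2} \frac{(\pi/2)^j}{j!} Z^{\circ j},
\]
where \(1 - \pi/8 > 0.6\). In case (a), the sum has norm at most \(\sinh(\pi/8) < 0.5\). In case (b), its first term is positive
semidefinite, and \(\|Z^{\circ j}\| \le \delta^{j-1} \|Z\| \le 4^{2-j}\) for \(j \ge 3\). The other terms then have total norm
at most \(16 (\sinh(\pi/8) - \pi/8) < 0.2\). Thus \(\mathbf f^{-1}([Z]) \in \SR\).
\end{proof}

The second lemma is the main step. It replaces a small number \(s\) by four random numbers whose average is always \(s\), but
whose odd moments of orders \(3, \dots, J+1\) vanish. The variance it needs, of order \(J |s|^3\), is the quantity that appeared
in Section \ref{sec:upper}.

\begin{lemma}
\label{lemma:moments}
Let \(J \ge 4\) be even and \(J |s| \le 1/32\). There are identically distributed random variables
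\(\xi_1, \dots, \xi_4\) with values in \([-\frac12, \frac12]\) such that \(\xi_1 + \dots + \xi_4 = 4s\) always, and
\[
	\EE\, \xi_1^j = 0 \quad (j = 3, 5, \dots, J+1), \qquad \EE (\xi_1 - s)^2 \le 300\, J |s|^3.
\]
\end{lemma}

\begin{proof}[\textsc{Proof.}]
The roots of the Chebyshev polynomial \(T_J\) are \(\pm x_l\) for \(1 \le l \le J/2\), where
\(x_l = \sin \frac{(2l-1)\pi}{2J} \ge \frac{2l-1}{J}\). They satisfy \(|T_J'(x_l)| \ge J\). For an odd polynomial \(R\) of
degree less than \(J\), Lagrange interpolation reads
\[
	R(x) = \sum_l \frac{2x\, T_J(x)}{T_J'(x_l) (x^2 - x_l^2)} R(x_l).
\]
If \(|x| \le 1/(2J)\), the absolute values of the coefficients sum to at most
\(\frac83 J |x| \sum_l (2l-1)^{-2} \le 4 J |x|\).

Put \(z_l = x_l/4 \in [\frac{1}{4J}, \frac14]\), and let \(j\) range over \(3, 5, \dots, J+1\). After rescaling, we have for
each \(|t| \le 1/(8J)\) numbers \(w_l(t)\) with
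\[
	\sum_l w_l(t) z_l^{j-2} = t^{j-2}, \qquad \sum_l |w_l(t)| \le 16 J |t|.
\]
Define \(\beta_l(t) = \sum_{d \ge 1} 2^{d-1} (2^{-d} t)^2 w_l(2^{-d} t)\). Summing geometric series gives
\[
	\sum_l \beta_l(t) z_l^{j-2} = \frac{t^j}{2^j - 2}, \qquad \sum_l |\beta_l(t)| \le 3 J |t|^3.
\]
Let \(q = (16 J |s|)^3 \le 1/8\) and \(\gamma_l = -4(1-q) \beta_l(s) - q \beta_l(4s)\). Then
\[
	\sum_l |\gamma_l| \le 192\, J |s|^3, \qquad \sum_l \frac{|\gamma_l|}{z_l^2} \le 3072\, J^3 |s|^3 \le q.
\]

With probability \(1 - q\), take the quadruple \((s,s,s,s)\). Otherwise take \((4s, 2z, -z, -z)\), where the value
\(z = \sgn(\gamma_l) z_l\) receives probability \(|\gamma_l|/z_l^2\) and the value \(z = 0\) receives what is left of \(q\).
Permute the quadruple uniformly at random to obtain \((\xi_1, \dots, \xi_4)\). Its sum is \(4s\), and
\begin{align*}
	4\, \EE\, \xi_1^j &= 4(1-q) s^j + q (4s)^j + (2^j - 2) \sum_l \gamma_l z_l^{j-2} = 0, \\
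	4\, \EE (\xi_1 - s)^2 &= 12 q s^2 + 6 \sum_l |\gamma_l| \le (48 + 1152) J |s|^3. \qedhere
\end{align*}
\end{proof}

We also need Lata{\l}a's inequality \cite{Latala}: a rectangular random matrix \(A\) with independent centered entries satisfies
\begin{equation}
	\EE \|A\| \le C \bigg( \max_i \Big( \sum_g \EE A_{ig}^2 \Big)^{\frac12}
	+ \max_g \Big( \sum_i \EE A_{ig}^2 \Big)^{\frac12} + \Big( \sum_{i,g} \EE A_{ig}^4 \Big)^{\frac14} \bigg).
	\label{eqn:latala}
\end{equation}

\begin{proof}[\textsc{Proof of Lemma \ref{lemma:lower}.}]
Part (i) follows from Lemma \ref{lemma:absorb}(b), since \(\|W\| \le n \delta\). We prove (ii) with \(\delta > 0\) and
\(\varepsilon < 1\) small. The constants \(C\) below do not depend on \(\varepsilon\).

Split the spectral decomposition as \(W = W_1 + W_2\), where \(W_1\) carries the \(r\) largest eigenvalues. Both parts are
positive semidefinite with diagonal entries at most \(\delta\), and \(\|W_2\| \le n \delta/r\). By (\ref{eqn:conditions}),
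\(\delta \le \varepsilon\) and \(n \delta^3/r \le \varepsilon\). Lemma \ref{lemma:absorb}(b) therefore gives
\([3 W_2] \in \TA\).

\medskip
\textit{Factoring \(W_1\).} Write \(3 \pi r W_1 = R R^T\) with \(R\) of size \(n \times r\), and multiply \(R\) on the right by
a uniformly random orthogonal matrix. Each row is then uniform on a sphere of radius at most \(\sqrt{3 \pi r \delta}\), so
\(\mathbb P(|R_{ig}| > t) \le 2 e^{-c t^2/\delta}\). By the union bound and Markov's inequality, there is an outcome whose
entries and columns \(R_g\) satisfy
\[
	\max_{i,g} |R_{ig}| \le C \sqrt{\delta \log n}, \qquad \sum_g \|R_g\|_6^6 \le r \beta^6,
	\quad \text{where } \beta^6 = C n \delta^3.
\]
Discard the zero columns, and replace each other column by \(m_g = \lceil \|R_g\|_6^2/\beta^2 \rceil\) copies of
\(R_g/\sqrt{m_g}\). This preserves \(R R^T\), and \(\sum_g m_g \le 2r\) by H\"older's inequality. After padding with zero
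columns, we have an \(n \times 2r\) matrix \(S\) with
\begin{equation}
	S S^T = 3 \pi r W_1, \qquad J |S_{ig}| \le \frac{1}{32}, \qquad \sum_i S_{ig}^6 \le C n \delta^3 \quad \text{for every } g.
	\label{eqn:factor}
\end{equation}
The middle inequality uses the first condition in (\ref{eqn:conditions}).

\medskip
\textit{The components.} Apply Lemma \ref{lemma:moments} independently to each entry of \(S\). We obtain four random
\(n \times 2r\) matrices \(V_1, \dots, V_4\), each with independent entries, whose sum is \(4S\). For each of their \(8r\) columns
\(v\), we have \([v v^T] \in \SR\). Let \(T \in \TA_{8r}\) be the average of the matrices \(\mathbf f([v v^T])\). Then
\[
	T = \bigg[ \frac{1}{8r} \sum_{\alpha=1}^4 \sum_{j} a_j V_\alpha^{\circ j} (V_\alpha^{\circ j})^T \bigg].
\]
For \(j = 1\), the cross terms between \(S\) and \(V_\alpha - S\) cancel, because \(\sum_\alpha (V_\alpha - S) = 0\). As
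\(a_1 = 2/\pi\), it follows that \(T = [3 W_1 + E]\), where
\[
	E = \frac{1}{8r} \sum_{\alpha=1}^4 \Big( a_1 (V_\alpha - S)(V_\alpha - S)^T
	+ \sum_{j \ge 3} a_j V_\alpha^{\circ j} (V_\alpha^{\circ j})^T \Big).
\]

\medskip
\textit{The error.} Let \(V\) be one of the \(V_\alpha\), so that \(\EE V = S\). Put
\[
	\sigma_{ig}^2 = \EE (V_{ig} - S_{ig})^2 \le 300 J |S_{ig}|^3 \le 10 S_{ig}^2.
\]
By (\ref{eqn:factor}), the Cauchy--Schwarz inequality and (\ref{eqn:conditions}),
\[
	\sum_g \sigma_{ig}^2 \le C r \delta \le C \varepsilon r, \qquad
	\sum_i \sigma_{ig}^2 \le C J n \delta^{3/2} \le C \varepsilon r, \qquad
	\sum_{i,g} \sigma_{ig}^2 \le C \varepsilon r^2.
\]
On \([-\frac12, \frac12]\), the function \(x^j\) has Lipschitz constant \(K_j = j 2^{1-j}\). The entries of
\(V^{\circ j} - \EE V^{\circ j}\) are therefore bounded by \(K_j\) and have variances at most \(K_j^2 \sigma_{ig}^2\). Inequality
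(\ref{eqn:latala}) gives
\[
	\EE \| V^{\circ j} - \EE V^{\circ j} \| \le C K_j \varepsilon^{1/4} \sqrt r.
\]
The mean \(\EE V^{\circ j}\) vanishes for \(j = 3, 5, \dots, J+1\). For larger \(j\),
\[
	|\EE V_{ig}^j| \le 2^{3-j}\, \EE |V_{ig}|^3 \le 2^{5-j} (|S_{ig}|^3 + \sigma_{ig}^2) \le C J 2^{-j} |S_{ig}|^3.
\]
Bounding the operator norm by the Frobenius norm, and using (\ref{eqn:factor}) and the last condition in
(\ref{eqn:conditions}), we get
\[
	\sum_{j > J+1} \| \EE V^{\circ j} \| \le C J 2^{-J} \sqrt{r n \delta^3} \le C \varepsilon \sqrt r.
\]
Since \(\sum_j K_j\) converges, some outcome satisfies
\[
	\sum_{\alpha=1}^4 \Big( \|V_\alpha - S\| + \sum_{j \ge 3 \text{ odd}} \|V_\alpha^{\circ j}\| \Big)
	\le C \varepsilon^{1/4} \sqrt r.
\]
For this outcome \(\|E\| \le C \sqrt\varepsilon \le \frac14\), so \([-E] \in \TA\) by Lemma \ref{lemma:absorb}(a). Hence
\[
	[W] = \tfrac13 \big( T + [-E] + [3 W_2] \big) \in \TA_{8r+2}. \qedhere
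\]
\end{proof}

\section{Construction of the facet}
\label{sec:facet}

It remains to prove Lemma \ref{lemma:facet}. If \(b \in \mathbb Z^n\) has an odd sum, then \(\langle b, x \rangle\) is odd for
every sign vector \(x\). So \(b^T Y b \ge 1\) on \(\MC\), a classical inequality \cite{DezaLaurent}. It defines the face
\[
	F = \conv \{ x x^T ~|~ x \in \RR \}, \qquad \RR = \{ x \in \{-1,1\}^n ~|~ \langle b, x \rangle = 1 \}.
\]
We choose \(b\) at random. Its entries will be large enough to exclude the triples of cuts created by hyperplane rounding, and
small enough for \(F\) to be a facet. The Fourier estimates follow the approach of Borgs, Chayes and Pittel \cite{BCP} to random
number partitioning.

\begin{proof}[\textsc{Proof.}]
Let \(M\) be an even integer nearest to \(1.9^n\), and let \(b\) be uniform in \(\{1, \dots, M\}^n\). Its sum is odd with
probability \(\frac12\). Every other property that we require holds with probability tending to 1, so a suitable \(b\) exists for
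large \(n\).

\medskip
\textit{The intersection with \(\TA\).} Call three pairwise non-proportional sign vectors \(x, x', x''\) \textit{degenerate} if
the pairs \((x_i x_i', x_i' x_i'')\) miss one of the four values in \(\{-1,1\}^2\). Negating any of the vectors preserves this
property, and there are at most \(4 \cdot 6^n\) degenerate triples.

Three pairwise non-proportional sign vectors are linearly independent. Indeed, \(x'' = \alpha x + \beta x'\) would give
\(|\alpha + \beta| = |\alpha - \beta| = 1\), and so \(\alpha \beta = 0\). A given degenerate triple therefore lies in \(\RR\) with
probability at most \(M^{-3}\). As \(1.9^3 > 6\), we may assume that \(\RR\) contains no degenerate triple.

Let \(\mathbf f(X) \in F\), with \(z_1, \dots, z_n\) as in (\ref{eqn:rounding}). Then \(\langle b, x \rangle^2 = 1\) almost
surely, so every open cell of the arrangement of the hyperplanes \(z_i^\perp\) has its sign vector in \(\pm \RR\). Suppose that at
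least three of these hyperplanes are distinct. A generic plane through the origin meets distinct hyperplanes in distinct lines. Let
\(x, x', x''\) be the sign vectors of three consecutive sectors of this plane. The steps from \(x\) to \(x'\) and from \(x'\) to
\(x''\) change two disjoint nonempty sets of coordinates, and some coordinate changes in neither. The triple is thus degenerate, a
contradiction.

So there are at most two distinct hyperplanes, and \(x x^T\) almost surely takes at most two values in (\ref{eqn:rounding}). We
are left to show that \(F\) is a facet.

\medskip
\textit{Moments of \(\RR\).} Put \(B = |b|\) and \(u = b/B\). By the law of large numbers we may assume
\(B \ge M \sqrt n/2\), so that \(0 < u_i \le 2/\sqrt n\). For \(A \subseteq \{1, \dots, n\}\), write
\(x_A = \prod_{i \in A} x_i\), and likewise \(u_A\). We claim that, uniformly for \(|A| \le 4\),
\begin{equation}
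	\frac{1}{|\RR|} \sum_{x \in \RR} x_A = \kappa_{|A|} u_A + o(n^{-|A|/2}), \qquad
	(\kappa_0, \dots, \kappa_4) = (1, 0, -1, 0, 3).
	\label{eqn:moments}
\end{equation}
Let
\[
	\varphi_A(t) = e^{-\mathrm i t} \prod_{i \in A} \mathrm i \sin(t b_i) \prod_{i \notin A} \cos(t b_i).
\]
When \(b\) has an odd sum, \(\langle b, x \rangle - 1\) is even, and hence
\[
	\sum_{x \in \RR} x_A = \frac{2^n}{\pi} \int_{-\pi/2}^{\pi/2} \varphi_A(t)\, dt.
\]

We first bound the part \(t \ge 1/M\) in mean square over all \(b\). The part \(t \le -1/M\) is its complex conjugate. The
function \(\chi(t) = \EE \cos(t b_1)\) satisfies
\[
	|\chi(t)| \le \frac{|\sin(Mt/2)|}{M |\sin(t/2)|}.
\]
Let \(K = 100 \pi\). For \(1/M \le t \le K/M\) and large \(n\), we have \(|\chi(2t)| \le 0.9\), so
\(\EE |\varphi_A(t)|^2 \le 0.95^{n-4}\). The integral over this range has mean square \(O(0.95^n M^{-2})\).

For \(K/M \le t, t' \le \pi/2\), independence gives
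\[
	\big| \EE\, \varphi_A(t) \overline{\varphi_A(t')} \big| \le \Big| \frac{\chi(t - t') + \chi(t + t')}{2} \Big|^{n-4}.
\]
Now \(|\chi| \le 0.01\) on \([K/M, \pi]\). The right-hand side is thus at most \(0.505^{n-4}\) on the strip
\(|t - t'| \le K/M\), whose area is \(O(1/M)\), and at most \(0.01^{n-4}\) elsewhere. As \(0.505 \cdot 1.9 < 0.96\), the integral
over \([K/M, \pi/2]\) has mean square \(O(0.96^n M^{-2})\). By Markov's inequality and a union bound over the \(O(n^4)\) sets
\(A\), we may assume that the range \(|t| \ge 1/M\) contributes \(O(0.99^n/M)\) to every integral.

For \(|t| \le 1/M\), substitute \(t = \tau/B\). Then \(|\tau u_i| \le 1\), so
\(0 \le \cos(\tau u_i) \le e^{-\tau^2 u_i^2/2}\). For large \(n\), the ratio \(\varphi_A(\tau/B)/u_A\) is therefore bounded by
\(|\tau|^{|A|} e^{-\tau^2/4}\). On bounded intervals it converges to \((\mathrm i \tau)^{|A|} e^{-\tau^2/2}\), uniformly in \(A\)
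and \(b\). Since \(\sqrt n/2 \le B/M \le \sqrt n\), we conclude that
\[
	B \int_{-\pi/2}^{\pi/2} \varphi_A(t)\, dt = \sqrt{2\pi}\, \kappa_{|A|} u_A + o(n^{-|A|/2}).
\]
The case \(A = \varnothing\) shows that \(\RR\) is nonempty, and dividing by it proves (\ref{eqn:moments}).

\medskip
\textit{The dimension of \(F\).} Let \(G\) be the Gram matrix of the functions \(x_A\), \(|A| \le 2\), for the uniform measure on
\(\RR\). By (\ref{eqn:moments}), \(G = H + \Delta\), where
\[
	H_{A,A'} = \kappa_{|A \triangle A'|} u_{A \triangle A'}, \qquad \Delta_{A,A'} = o(n^{-|A \triangle A'|/2}).
\]
Since \(|A \triangle A'| + |A'| = |A| + 2 |A' \setminus A|\), and \(O(n^d)\) sets \(A'\) have \(|A' \setminus A| = d\),
\[
	\sum_{A'} |\Delta_{A,A'}|\, n^{-|A'|/2} = o(n^{-|A|/2}).
\]
The Schur test gives \(\|\Delta\| = o(1)\).

Consider the polynomials \(\gamma + \sum_i \ell_i x_i + \sum_{i<j} Q_{ij} x_i x_j\), where \(Q\) is symmetric with zero
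diagonal, \(Q u = 0\) and \(\langle \ell, u \rangle = 0\). They form a space of dimension at least
\((1 + n + N) - (n + 1) = N\). The constraints give \(\sum_{i<j} Q_{ij} u_i u_j = 0\), as well as
\begin{gather*}
	\sum_{i \ne j} \ell_i \ell_j u_i u_j = - \sum_i \ell_i^2 u_i^2, \qquad
	\sum_{j \ne l} Q_{ij} Q_{il} u_j u_l = - \sum_j Q_{ij}^2 u_j^2 \quad \text{for each } i, \\
	\sum_{\substack{i<j,\ l<m \\ \{i,j\} \cap \{l,m\} = \varnothing}} Q_{ij} Q_{lm} u_i u_j u_l u_m
	= \sum_{i<j} Q_{ij}^2 u_i^2 u_j^2.
\end{gather*}
The last identity comes from expanding \((\sum_{i<j} Q_{ij} u_i u_j)^2 = 0\) and using the previous one. On this space, the
quadratic form of \(H\) therefore equals
\[
	\gamma^2 + \sum_i \ell_i^2 (1 + u_i^2) + \sum_{i<j} Q_{ij}^2 (1 + u_i^2 + u_j^2 + 3 u_i^2 u_j^2).
\]
This is at least the sum of the squared coefficients. Hence \(G\) has rank at least \(N\) for large \(n\).

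On \(\RR\) we have \(1 = x_1^2\) and \(x_i = \langle b, x \rangle x_i\). So the products \(x_i x_j\), \(i \le j\), already span a
space of functions on \(\RR\) of dimension at least \(N\). Equivalently, the matrices \(x x^T\), \(x \in \RR\), span a linear space
of dimension at least \(N\). Thus \(\dim F \ge N - 1\). Finally \(I \notin F\), because \(|b|^2 > 1\), and so \(F\) is a facet.
\end{proof}

Two points remain open. For \(k\) between \(n/(\log n)^4\) and a constant times \(n (\log n)^6\), our bounds determine
\(\rho(n,k)\) only up to powers of \(\log n\); in particular, we do not know whether \(O(n)\) points reach a constant ratio. We
have also not determined the least \(n\) from which Theorem \ref{thm:exact} holds.

\end{document}
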